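# A Short Proof of the Invariance Criterion for a Compact Family of Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters such as those built from backup control barrier functions (CBFs) work with sets described by infinitely many inequalities. Cohen, Ong, Mestres, and Ames showed that such a set is forward invariant exactly when every active constraint has a nonnegative Lie derivative. Their theorem concerns locally Lipschitz dynamics and a compactly indexed family of constraints whose values and state gradients are jointly continuous, and whose active members share an ascent direction at each boundary point. This paper gives a short, self-contained proof. We add a linear function of time to a single trajectory and inspect the last safe point of the resulting curve. The mean value theorem, compactness, and one Lipschitz estimate then suffice. The proof uses no partition of unity, perturbed differential equation, tangent cone, distance function, or Grönwall inequality. The same lemma also yields those authors' companion result for continuous dynamics, where the inequalities are imposed just outside the set.

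## I. Introduction

Safety guarantees obtained from control barrier functions (CBFs) [1] are statements about set invariance. They usually rest on a version of Nagumo's Theorem [2] in which the geometry of the safe set has been translated into inequalities on its defining functions. For finitely many constraints, this translation is well understood [3], [4]. Backup CBFs [5], however, impose a constraint at every instant of a prediction horizon. With this application in mind, Cohen, Ong, Mestres, and Ames [6, Thm. 1] characterized invariance under locally Lipschitz dynamics for a well-posed, compactly indexed family of constraints.

We know of two existing routes to their theorem. The proof in [6], modeled on [3, Ch. 4.2.1], perturbs the dynamics. It glues pointwise ascent directions into a smooth vector field with a partition of unity, proves invariance after adding a small multiple of that field, and removes the perturbation by continuous dependence of solutions on parameters.

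The second route goes through tangent cones. Well-posedness is the extended Mangasarian–Fromovitz condition of semi-infinite programming [7], [8], under which the linearized active constraints describe the tangent cone. One then applies the invariance theorem of Bony and Brezis [9], [10], whose short proof [11] derives a differential inequality for the distance to the set. This route is carried out for finitely many time-varying constraints in [12]. Tangent cones are also used in [13], where Remark 1 notes an extension to compact index sets.

This paper gives a more direct argument. Given a solution $\mathbf x(t)$ that leaves the safe set, and an ascent direction $\mathbf v$ at its exit point, we study the *tilted* curve $\mathbf x(t)+\varepsilon t\mathbf v$. Tilting changes the velocity by $\varepsilon\mathbf v$, but changes the value of a Lipschitz vector field by only $O(\varepsilon t)$. For small $t$ the first effect dominates, however small $\varepsilon$ is.

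The ingredients have classical precedents. Adding a small increasing term and examining a contact time is a standard device for differential inequalities [14], including those ordered by a cone [15]. Displacing a trajectory in an inward direction is familiar from state-constrained control [16]. The contribution here is to combine these devices into a proof of [6, Thm. 1] that calls on no invariance, comparison, or continuous dependence theorem.

## II. Background and Problem Formulation

Our object of study is a closed-loop system:

$$
\dot{\mathbf x}=\mathbf F(\mathbf x), \tag{1}
$$

where $\mathbf F:\mathcal D\to\mathbb R^n$ is continuous on an open set $\mathcal D\subseteq\mathbb R^n$. A nonempty compact set $\mathcal T\subset\mathbb R^p$ and a function $h:\mathcal T\times\mathbb R^n\to\mathbb R$ determine the safe set:

$$
\mathcal S=\{\mathbf x\in\mathbb R^n\mid h(\tau,\mathbf x)\ge0,\ \forall\tau\in\mathcal T\}, \tag{2}
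$$

which is taken to lie in $\mathcal D$. It is *forward invariant* if every solution of (1) that starts in $\mathcal S$ stays there for as long as it exists.

As in [6], $h$ is continuous in $\tau$ and continuously differentiable in $\mathbf x$. Throughout, this means:

$$
h\ \text{ and }\ \frac{\partial h}{\partial\mathbf x}\ \text{ are continuous on }\mathcal T\times\mathbb R^n. \tag{3}
$$

Condition (3) is weaker than the standing assumption of [6, Sec. II] that $h$ is continuously differentiable, and it is the regularity used in the proof there. Remark 2 shows that the theorem is false if regularity is required only in each variable separately.

By (3), $\mathcal S$ is closed. We keep the notation of [6] for active constraints and boundary points:

$$
\mathrm{Act}(\mathbf x)=\{\tau\in\mathcal T\mid h(\tau,\mathbf x)=0\},\qquad
\partial\mathcal S=\{\mathbf x\in\mathcal S\mid \mathrm{Act}(\mathbf x)\ne\emptyset\}.
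$$

The problem is to decide invariance of $\mathcal S$ from the Lie derivatives of the active constraints on $\partial\mathcal S$.

## III. Invariance via Tilted Trajectories

Lie derivatives carry no information when, for example, the constraint gradients vanish on the boundary. The following hypothesis from [6] excludes such degeneracy.

**Assumption 1** (Well-posedness)**.** Every $\mathbf x\in\partial\mathcal S$ admits a vector $\mathbf v\in\mathbb R^n$ with:

$$
\frac{\partial h}{\partial\mathbf x}(\tau,\mathbf x)\,\mathbf v>0,\quad\forall\tau\in\mathrm{Act}(\mathbf x). \tag{4}
$$

At the other points of $\mathcal S$, condition (4) is vacuous and any $\mathbf v$ will do.

We need one fact from calculus: at the last time a family of inequalities holds, some active member has a nonpositive derivative. Its proof is the usual subsequence argument of semi-infinite programming (cf. [7]).

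**Lemma 1** (Last safe time)**.** *Let $b>0$, and let $\rho$ and $\partial\rho/\partial t$ be continuous on $\mathcal T\times[0,b]$. Suppose that $\rho(\cdot,0)\ge0$ and that $\rho(\tau,b)<0$ for some $\tau$. Then there is a pair $(\tau^*,t^*)\in\mathcal T\times[0,b)$ with:*

$$
\rho(\cdot,t^*)\ge0,\qquad \rho(\tau^*,t^*)=0,\qquad \frac{\partial\rho}{\partial t}(\tau^*,t^*)\le0 .
$$

*Proof.* The times $t$ with $\rho(\cdot,t)\ge0$ form a closed set containing $0$ but not $b$. Let $t^*$ be the largest of them. Take $t_k\downarrow t^*$ and $\tau_k\in\mathcal T$ with $\rho(\tau_k,t_k)<0\le\rho(\tau_k,t^*)$. The mean value theorem gives $s_k\in(t^*,t_k)$ with $\frac{\partial\rho}{\partial t}(\tau_k,s_k)<0$. Passing to the limit in these inequalities, along a subsequence on which $\tau_k$ converges to some $\tau^*\in\mathcal T$, proves the claim. ∎

Applying the lemma to a tilted trajectory gives the main result.

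**Theorem 1** (Forward invariance [6, Thm. 1])**.** *Let $\mathcal T$ be compact, let $h$ satisfy (3) and Assumption 1, and let $\mathbf F$ be locally Lipschitz. The set $\mathcal S$ is forward invariant for (1) if and only if:*

$$
\frac{\partial h}{\partial\mathbf x}(\tau,\mathbf x)\,\mathbf F(\mathbf x)\ge0,\quad\forall\mathbf x\in\partial\mathcal S,\ \forall\tau\in\mathrm{Act}(\mathbf x). \tag{5}
$$

*Proof.* **Sufficiency.** Suppose that (5) holds but a solution $\mathbf x(\cdot)$ travels from $\mathcal S$ to a point outside it. As $\mathcal S$ is closed, this arc has a last time in $\mathcal S$, which we take as time zero. Thus $\mathbf x_0:=\mathbf x(0)\in\mathcal S$, and $\mathbf x(b)\notin\mathcal S$ for all small $b>0$. Let $\mathbf v$ satisfy (4) at $\mathbf x_0$, and let $L$ be a Lipschitz constant for $\mathbf F$ on a ball centered at $\mathbf x_0$.

Fix such a $b$, small enough that the ball contains $\mathbf x(t)+s\mathbf v$ for all $t,s\in[0,b]$. Since $\mathcal S$ is closed, there is an $\varepsilon\in(0,1]$ for which the curve:

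$$
\mathbf z(t)=\mathbf x(t)+\varepsilon t\,\mathbf v,\qquad t\in[0,b],
$$

which starts at $\mathbf x_0$, still ends outside $\mathcal S$. Apply Lemma 1 to $\rho(\tau,t)=h(\tau,\mathbf z(t))$. It gives a point $\mathbf y_b=\mathbf z(t^*)\in\mathcal S$ and an index $\tau_b\in\mathrm{Act}(\mathbf y_b)$ such that $\mathbf p_b:=\frac{\partial h}{\partial\mathbf x}(\tau_b,\mathbf y_b)$ satisfies:

$$
\mathbf p_b\big(\mathbf F(\mathbf x(t^*))+\varepsilon\mathbf v\big)\le0\le\mathbf p_b\,\mathbf F(\mathbf y_b),
$$

the second inequality being (5). Because $\|\mathbf y_b-\mathbf x(t^*)\|\le\varepsilon b\|\mathbf v\|$, rearranging gives:

$$
\mathbf p_b\mathbf v\le\frac1\varepsilon\,\mathbf p_b\big(\mathbf F(\mathbf y_b)-\mathbf F(\mathbf x(t^*))\big)\le Lb\,\|\mathbf p_b\|\,\|\mathbf v\|. \tag{6}
$$

Now let $b\to0$ along a sequence on which $\tau_b$ converges to some $\tau_0\in\mathcal T$. Then $\mathbf y_b\to\mathbf x_0$, so (3) gives $\tau_0\in\mathrm{Act}(\mathbf x_0)$ and $\mathbf p_b\to\frac{\partial h}{\partial\mathbf x}(\tau_0,\mathbf x_0)$. In the limit, (6) reads $\frac{\partial h}{\partial\mathbf x}(\tau_0,\mathbf x_0)\mathbf v\le0$, contradicting (4).

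**Necessity.** This direction is the standard argument, also used in [6]. Let $\mathbf x(\cdot)$ be the solution starting at $\mathbf x_0\in\partial\mathcal S$, and let $\tau\in\mathrm{Act}(\mathbf x_0)$. The function $t\mapsto h(\tau,\mathbf x(t))$ vanishes at $0$ and, by invariance, is nonnegative afterwards. Its derivative at $0$ is therefore nonnegative, which is (5). ∎

**Remark 1** (Comparison with earlier proofs)**.** Both earlier routes contain a compactness step that plays the role of Lemma 1. In [6] it shows that perturbed solutions cannot cross the boundary. In the tangent cone route it shows that strict ascent directions point into $\mathcal S$. The proofs differ in what they need beyond that step:

| Proof | Further steps |
|---|---|
| Perturbed dynamics [3], [6] | Extend each ascent direction to a neighborhood, glue by a partition of unity, solve the perturbed equations, and prove that their solutions converge. |
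| Tangent cones [9]–[12] | Pass from strict to weak ascent directions, project onto $\mathcal S$, prove polarity of proximal normals and tangents, bound a Dini derivative of the distance, and integrate that bound. |
| Tilted trajectory | Derive (6) and let $b\to0$. |

The saving comes from the cancellation of $\varepsilon$ in (6). It makes the distance from $\mathbf x(b)$ to $\mathcal S$ irrelevant, so no estimate has to be propagated in time. The argument is specific to well-posed sets, whereas the Bony–Brezis theorem covers all closed sets.

**Remark 2** (Joint continuity)**.** Condition (3) cannot be replaced by regularity in each variable separately. Take $n=1$, $\mathcal T=[0,1]$, $F\equiv1$, and:

$$
h(\tau,x)=x-x^2-\frac{2\tau x^2}{\tau^2+x^2},\qquad h(0,0)=0 .
$$

The fraction lies between $0$ and $2\tau$, so $h$ is jointly continuous. It is also smooth in $x$ for each $\tau$. We have $h(0,x)<0$ for $x\notin[0,1]$ and $h(x,x)=-x^2<0$ for $x\in(0,1]$, while $h(\cdot,0)=0$. Hence $\mathcal S=\{0\}$, which is not invariant. Nevertheless, $\frac{\partial h}{\partial x}(\tau,0)=1$ for every $\tau$, so Assumption 1 and (5) both hold. The only hypothesis that fails is joint continuity of $\partial h/\partial x$ at $(0,0)$.

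## IV. Invariance Under Continuous Dynamics

An optimization-based safety filter may be continuous without being locally Lipschitz. For this case, [6, Thm. 2] moves the Lie derivative condition to points just outside $\mathcal S$ and argues with Danskin's Theorem and Dini derivatives. Lemma 1 replaces both tools. Assumption 1, which is listed among the hypotheses in [6], is not needed.

**Theorem 2** (Continuous dynamics, cf. [6, Thm. 2])**.** *Let $\mathcal T$ be compact, let $h$ satisfy (3), and let $\mathbf F$ be continuous. Suppose that some open set $\mathcal N$ with $\partial\mathcal S\subseteq\mathcal N\subseteq\mathcal D$ satisfies:*

$$
\frac{\partial h}{\partial\mathbf x}(\tau,\mathbf x)\,\mathbf F(\mathbf x)\ge0,\quad\forall\mathbf x\in\mathcal N\setminus\mathcal S,\ \forall\tau\in\operatorname*{arg\,min}_{\sigma\in\mathcal T}h(\sigma,\mathbf x). \tag{7}
$$

*Then $\mathcal S$ is forward invariant for (1).*

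*Proof.* Otherwise, after a shift of time, some solution has $\mathbf x(0)\in\mathcal S$ and $\mathbf x(t)\notin\mathcal S$ on an interval $(0,b]$. Lemma 1 applied to $h(\tau,\mathbf x(t))$ must return $t^*=0$, so $\mathbf x(0)\in\partial\mathcal S$. We may therefore shrink $b$ so that $\mathbf x([0,b])\subset\mathcal N$. Set:

$$
\rho(\tau,t)=h(\tau,\mathbf x(t))+\varepsilon(1+t),
$$

with $\varepsilon>0$ so small that $\rho(\tau,b)<0$ for some $\tau$. Let $(\tau^*,t^*)$ be given by Lemma 1. The first two conclusions of the lemma say that $\tau^*$ minimizes $h(\cdot,\mathbf x(t^*))$ with value $-\varepsilon(1+t^*)<0$, so $\mathbf x(t^*)\in\mathcal N\setminus\mathcal S$. The third says that $\frac{\partial h}{\partial\mathbf x}(\tau^*,\mathbf x(t^*))\mathbf F(\mathbf x(t^*))\le-\varepsilon$, contradicting (7). ∎

## V. Application to Backup CBFs

It remains to check that (3) covers the example that motivated [6]. Let $h_{\rm c},h_{\rm b}:\mathbb R^n\to\mathbb R$ be continuously differentiable functions describing a state constraint and a backup set. Let $\boldsymbol\varphi_\tau$ be the flow of a continuously differentiable backup vector field whose solutions exist on $[0,T]$ from every initial state. The encoding of [6, Sec. V] takes $\mathcal T=[0,T]\cup\{T+1\}$ and:

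$$
h(\tau,\mathbf x)=\begin{cases}h_{\rm c}(\boldsymbol\varphi_\tau(\mathbf x)),&\tau\in[0,T],\\ h_{\rm b}(\boldsymbol\varphi_T(\mathbf x)),&\tau=T+1.\end{cases}
$$

The flow of a continuously differentiable vector field is continuously differentiable jointly in time and initial state [17, Ch. V]. Since $T+1$ is an isolated point of $\mathcal T$, the chain rule gives (3). Whenever this implicit safe set satisfies Assumption 1, its invariance under a locally Lipschitz closed loop is therefore equivalent to (5).

## VI. Conclusion

We gave a short proof of the invariance criterion of [6] for locally Lipschitz dynamics and well-posed, compactly indexed constraints satisfying (3). Tilting one trajectory by one constant vector reduces the theorem to a calculus lemma and the estimate (6). The same lemma proves invariance for continuous dynamics under the exterior condition (7).
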